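# Stop-Loss Replay for Realized Constraint Satisfaction by Multilevel Actor-Critic in Average-Reward CMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

An average-reward constrained Markov Decision Process (CMDP) asks an agent to satisfy a constraint along its own trajectory. Naskar and Aggarwal (2026) use a hierarchical Multilevel Monte Carlo (MLMC) neural critic to obtain $\widetilde{\mathcal O}(T^{-1/2})$ bounds on the optimality gap and constraint violation. Those bounds weight all iterates equally, but the agent executes a few iterates for a large part of the run. We ask what the agent actually incurs. We show that the estimator bounds behind their theorem, together with its MLMC holding times, force realized regret and constraint violation of order $T/\operatorname{polylog}T$. This happens on a CMDP with one state, two actions and no approximation error. We then introduce *stop-loss replay*, which pauses the learner and repays its deficit with randomly chosen past iterates. With $\widetilde{\mathcal O}(T)$ expected transitions, the expected regret and violation over the *worst window* of the trajectory become $\widetilde{\mathcal O}(\sqrt T)$, up to approximation errors. The method needs neither a safe policy nor the mixing time. To our knowledge, this is the first guarantee of this kind for general policy parameterizations with neural critics.

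## 1 Introduction

Reinforcement learning (RL) in continuing tasks is often subject to a long-run budget on energy, delay or risk. Average-reward CMDPs model such tasks (Altman, 1999). An agent that learns while it operates is charged for every transition, including those it collects to train its critic.

Primal-dual natural actor-critic methods attain the rate $\widetilde{\mathcal O}(T^{-1/2})$ with linear critics (Xu et al., 2025). With neural critics, the rate was $\widetilde{\mathcal O}(T^{-1/4})$ (Satheesh et al., 2026) until Naskar and Aggarwal (2026) randomized the critic's training horizon. Their algorithm, HiMLMC-PD-NAC, trains the critic for about $2^j$ steps with probability $2^{-j}$, up to a cutoff $H_{\max}$. The bias bound after $H$ steps is $\widetilde{\mathcal O}(H^{-1/2})$, so they take $H_{\max}=\Theta(T)$.

The resulting guarantee concerns the signed expectation of the uniform average of the iterates. The agent, however, weights each iterate by how long it is held. These holding times follow the St. Petersburg law, and the longest is a $1/\operatorname{polylog}T$ fraction of the whole run. This leads to our question.

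> *Does an agent running hierarchical MLMC satisfy the constraint on its own trajectory? If not, can it be made to, without giving up the long critic runs?*

The answer to the first question is no, at any polynomial rate. Primal-dual iterates circle around the solution, and their average is feasible because violations and surpluses cancel. A long critic run freezes the policy at a random point of this cycle. The resulting error has mean zero, so signed expectations do not detect it, but it is nearly linear in $T$.

The answer to the second question is yes. Past iterates are, on average, nearly optimal for the Lagrangian. A deficit can therefore be repaid at almost no loss by replaying those on the other side of the cycle. The agent does not know which ones these are, because most were evaluated only to constant accuracy. Our scheme tries one at random, gives it a random stake, and abandons it once the stake is lost.

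**Table 1.** Constraint violation under general policy parameterizations, written as a total over the run and without approximation errors. The lower bound holds under the estimator bounds of Assumption 5.

| Reference | Neural Critic | Quantity Bounded | Bound | Unknown Mixing Time |
|---|---|---|---|---|
| Bai et al. (2024) | ✗ | signed mean over the trajectory | $\widetilde{\mathcal O}(T^{4/5})$ | ✗ |
| Xu et al. (2025) | ✗ | signed mean over iterates | $\widetilde{\mathcal O}(\sqrt T)$ | ✗ |
| Satheesh et al. (2026) | ✓ | signed mean over iterates | $\widetilde{\mathcal O}(T^{3/4})$ | ✓ |
| Naskar and Aggarwal (2026) | ✓ | signed mean over iterates | $\widetilde{\mathcal O}(\sqrt T)$ | ✓ |
| **Same method (Theorem 1)** | ✓ | worst prefix of the trajectory | $\widetilde\Omega(T)$ | ✓ |
| **With replay (Theorem 2)** | ✓ | worst window of the trajectory | $\widetilde{\mathcal O}(\sqrt T)$ | ✓ |

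Our contributions are the following.

- **Nearly Linear Realized Violation:** Holding the policy for $H$ steps with probability $1/H$ causes realized regret and violation $\widetilde\Omega(\sqrt{TH})$, even with unbiased estimates. For HiMLMC-PD-NAC, this is $\widetilde\Omega(T)$.
- **Square-Root Bounds on Every Window:** Stop-loss replay gives $\widetilde{\mathcal O}(\sqrt T)$ regret and violation, up to approximation errors. It uses only bias and second-moment bounds on the estimators. We verify these for an MLMC neural critic.
- **No Additional Oracle:** The replay rule depends only on $T$. It does not use the mixing time, the approximation errors or a feasible policy.

### 1.1 Related Works

**Average-Reward Constrained MDPs:** Besides the works in Table 1, Satheesh and Aggarwal (2026) obtain $\widetilde{\mathcal O}(\sqrt T)$ expected regret and violation in unichain CMDPs. We bound the expectation of a maximum over windows. This allows no cancellation between different runs, and no slack saved from before the window.

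**Oscillation of Primal-Dual Methods:** That these methods oscillate is well known (Stooke et al., 2020). The conserved energy in our lower bound is the usual one for zero-sum dynamics (Mertikopoulos et al., 2018). Oscillation is known to be harmful when cancellation over time is forbidden (Efroni et al., 2020; Müller et al., 2024). Our lower bound holds even when it is allowed. Last-iterate methods remove the oscillation at slower rates. Mondal and Aggarwal (2026) need $\widetilde{\mathcal O}(\epsilon^{-4})$ samples for discounted CMDPs with complete general parameterizations. Lu et al. (2026) need $\widetilde{\mathcal O}(\epsilon^{-3.5})$ gradient evaluations with log-linear policies.

**MLMC-Based Estimation:** Randomized debiasing (Blanchet and Glynn, 2015) has been applied to trajectory lengths (Dorfman and Levy, 2022) and to optimization horizons (Asi et al., 2021). Its sample cost is a truncated version of the St. Petersburg sum studied by Feller (1945).

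**Budgets and Replay:** Our cost account is a two-sided virtual queue (Neely, 2010). Conservative bandits pause exploration when a budget runs out, but fall back on a known baseline (Wu et al., 2016). Staying with a random arm while it wins is a classical strategy for infinitely many arms (Berry et al., 1997). Drawing stakes on all dyadic scales is in the spirit of Levin's work-investment strategy (see Goldreich, 2014).

## 2 Problem Setup

We use the model of Naskar and Aggarwal (2026). The state and action spaces are finite, the reward is $r\in[0,1]$, and the cost is $c\in[-1,1]$. We write $y_+=\max(y,0)$ and $y_-=\max(-y,0)$.

**Assumption 1 (Ergodicity).** Every stationary policy $\pi$ induces an irreducible and aperiodic state chain $P^\pi$.

Let $d^\pi$ be its stationary distribution, and let $\nu^\pi(s,a)=d^\pi(s)\pi(a|s)$. For $u\in\{r,c\}$, set $J_u^\pi=\mathbb E_{\nu^\pi}[u]$.

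**Definition 1 (Mixing Time).** The mixing time $\tau$ is the least integer $t\ge1$ such that $\|(P^\pi)^t(s,\cdot)-d^\pi\|_{\rm TV}\le1/4$ for all $s$ and $\pi$.

Let $\pi^*$ maximize $J_r^\pi$ subject to $J_c^\pi\ge0$, and let $J^*=J_r^{\pi^*}$. Policies are parameterized as $\pi_\theta$. We write $J_u^\theta$, $Q_u^\theta$ and $A_u^\theta$ for the average value, action value and advantage of $\pi_\theta$. The function $Q_u^\theta$ is defined up to an additive constant. The symbol $\mathbb E_\theta$ averages over $z=(s,a)\sim\nu^{\pi_\theta}$ and the next pair $z'=(s',a')$.

**Assumption 2 (Slater Condition).** Some $\bar\theta$ satisfies $J_c^{\bar\theta}\ge\delta$, where $\delta\in(0,1)$.

Linear programming duality over occupancy measures (Altman, 1999) gives a multiplier $\lambda^*\ge0$ such that
$$g(\pi):=J^*-J_r^\pi-\lambda^*J_c^\pi\ \ge\ 0\qquad\text{for every stationary }\pi. \tag{1}$$
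Evaluating (1) at $\pi_{\bar\theta}$ shows that $\lambda^*\le1/\delta$.

### 2.1 Primal-Dual Natural Policy Gradient

Let $F(\theta)=\mathbb E_\theta[\nabla\ln\pi_\theta\,\nabla\ln\pi_\theta^\top]$ and $w^*(\theta,\lambda)=F(\theta)^\dagger\nabla(J_r^\theta+\lambda J_c^\theta)$. Starting from $\theta_1$ and $\lambda_1=0$, the learner performs $T$ iterations of
$$\theta_{k+1}=\theta_k+\alpha w_k,\qquad \lambda_{k+1}=\Pi_{[0,2/\delta]}(\lambda_k-\alpha\eta_k),\qquad \alpha=T^{-1/2}. \tag{2}$$
Here $w_k$ estimates $w_k^*:=w^*(\theta_k,\lambda_k)$, and $\eta_k$ estimates $x_k:=J_c^{\theta_k}$. To form these estimates, the learner executes $\pi_{\theta_k}$ for $n_k$ transitions. We call $n_k$ the *holding time*.

Let $\mathcal F_k$ be the history before iteration $k$, and let $\mathbb E_k=\mathbb E[\cdot\mid\mathcal F_k]$. We also write $X_k=\sum_{i\le k}x_i$.

### 2.2 Realized Regret and Violation

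The agent follows one trajectory, without resets. Let $\mathcal N$ be its total length, and let $r_t,c_t$ be the reward and cost at time $t$. Define
$$\mathrm{Reg}=\max_{0\le t_1\le t_2\le\mathcal N}\ \sum_{t_1\le t<t_2}(J^*-r_t),\qquad \mathrm{Viol}=\max_{0\le t_1\le t_2\le\mathcal N}\ \sum_{t_1\le t<t_2}(-c_t).$$
Every transition counts, including those used for replay.

## 3 Algorithm

Let $T$ be a power of four, and let $D=\sqrt T$. The learner runs (2) with $w_k,\eta_k$ replaced by their projections $\tilde w_k,\tilde\eta_k$ onto the centered balls of radius $D$. A scheduler may pause the learner after any transition. Pseudocode appears in Appendix A.

### 3.1 Cost Account

During iteration $k$, the scheduler aims at the running average
$$\mu_k=\Pi_{[-1,1]}\Big(\frac1k\sum_{i<k}\tilde\eta_i\Big).$$
It keeps an account $Z$, initially zero, and adds $c_t-\mu_k$ to it after each learner transition. When $|Z|\ge D$, it pauses the learner and performs a *repair*. It then resets $Z$ to zero, and the learner resumes from the current state.

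The target is $\mu_k$ rather than zero because the past iterates are balanced around their own average, whatever the approximation errors are. Since $|c_t-\mu_k|\le2$, consecutive pauses are at least $D/2$ learner transitions apart.

### 3.2 Stop-Loss Replay

A repair starts with direction $\sigma=-\operatorname{sign}(Z)$ and debt $q=|Z|\le D+2$. It repeats the following *trial* until $q\le0$ or until $D$ trials have been made.

1. Draw $I$ uniformly from $\{1,\dots,T\}$. Independently draw $U\sim\mathrm{Geom}(1/2)$ on $\{1,2,\dots\}$, and set the stake to $b=2^U\mathbb 1\{2^U\le D\}$.
2. If $I>k$ or $b=0$, set $Y=0$ and use no transitions.
3. Otherwise, execute $\pi_{\theta_I}$ and track the gain $Y=\sigma\sum(c_t-\mu_k)$ of this trial. Stop when $Y\ge q$, when $Y\le-b$, or after $bD$ transitions.
4. Replace $q$ by $q-Y_+$.

**Remark 1 (Cost of a Trial).** Let $L=2+\ln T$. Then $\mathbb E[b]=\log_2D\le L$. In expectation, a trial therefore loses at most $L+2$ and spends at most $DL/T$ transitions on any one iterate.

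## 4 Assumptions and Main Results

As in Naskar and Aggarwal (2026), our upper bounds take conditions on a parameter set $\Theta$ to hold at every iterate.

**Assumption 3 (Score Function).** The map $\theta\mapsto\nabla\ln\pi_\theta(a|s)$ is bounded by $G_1$ and is $G_2$-Lipschitz.

**Assumption 4 (Policy Parameterization Error).** For all $\theta\in\Theta$ and $\lambda\in[0,2/\delta]$,
$$\mathbb E_{\nu^{\pi^*}}\big[(w^*(\theta,\lambda)^\top\nabla\ln\pi_\theta-A_r^\theta-\lambda A_c^\theta)^2\big]\le\varepsilon_{\rm bias}.$$

**Assumption 5 (Estimators).** Each $n_k\in\{1,\dots,T^3\}$ is drawn at the start of iteration $k$ from a fixed law, independently of the past. For some $\Lambda\ge1$ and $\varepsilon_a\ge0$, we have $\mathbb E[n_k]\le\Lambda$ and
$$\|\mathbb E_kw_k-w_k^*\|\le\frac{\Lambda}{\sqrt T}+\varepsilon_a,\quad |\mathbb E_k\eta_k-x_k|\le\frac{\Lambda}{\sqrt T},\quad \mathbb E_k\|w_k\|^2\le\Lambda^2,\quad \mathbb E_k\eta_k^2\le\Lambda^2. \tag{3}$$

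**Remark 2.** These are the bounds from which Naskar and Aggarwal (2026) derive their rate. Their Theorems 2 and 3 state them with $\Lambda$ polylogarithmic in $T$ and $\varepsilon_a=\widetilde{\mathcal O}(\sqrt{\varepsilon_{\rm app}})$, where $\varepsilon_{\rm app}$ is the critic approximation error. Their outer layer runs $H_02^j\le H_{\max}$ critic steps with probability $2^{-j}$, where $H_0\ge2$. Hence $\mathbb P(n_k\ge H)\ge1/H$ for all $1\le H\le H_{\max}/2$.

**Theorem 1 (Without Replay).** *There are absolute constants $C,\kappa>0$ and a CMDP with one state, two actions and a softmax policy class for which the following holds. Assumptions 1–4 are satisfied with $\delta=1/2$ and $\varepsilon_{\rm bias}=0$, and $F(\theta)\ge0.4$ on $[-1,1]$.*

*Run (2) from $\theta_1=0$. Suppose that Assumption 5 holds with $\varepsilon_a=0$, where (3) is required only when $|\theta_k|\le1$. Suppose also that $\mathbb P(n_k\ge H)\ge1/H$ for some $H\in[C\Lambda^4,\ T/(C\Lambda^2)]$. Then*
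$$\min\{\mathbb E[\mathrm{Reg}],\ \mathbb E[\mathrm{Viol}]\}\ \ge\ \kappa\sqrt{TH}/\Lambda,$$
*even if only windows with $t_1=0$ are counted. Moreover, $\mathbb P(\mathrm{Reg}+\mathrm{Viol}\ge\kappa H)\ge\kappa$, and*
$$\mathbb E\Big[\Big(\sum_{t<\mathcal N}c_t\Big)_-\Big]\ \ge\ \kappa\sqrt{TH}/\Lambda-\Lambda\,\mathbb E|X_T|. \tag{4}$$

**Remark 3 (Nearly Linear Violation).** With the bounds in Remark 2 and $H_{\max}=T$, we may take $H=T/(C\Lambda^2)$. The realized violation is then $\Omega(T/\Lambda^2)=\widetilde\Omega(T)$. By (4), the deficit persists to the end of the run, unless the average of the iterates is itself infeasible or suboptimal.

**Remark 4 (Truncation).** Lowering $H_{\max}$ leaves a fluctuation of order $\sqrt{TH_{\max}}$ on this instance. Meanwhile, the general critic-bias bound contributes $T/\sqrt{H_{\max}}$. Truncation combined with that bound can thus certify at best $T^{3/4}$, which is the rate known before the outer layer was introduced.

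From here on, $\widetilde{\mathcal O}$ hides polynomial factors in $\ln T$, in $\tau$, and in the constants of the assumptions other than the approximation errors. It also hides $\Phi_1:=\mathbb E_{s\sim d^{\pi^*}}\mathrm{KL}(\pi^*(\cdot|s)\|\pi_{\theta_1}(\cdot|s))$.

**Theorem 2 (With Replay).** *Run the algorithm of Section 3 with $T\ge(96\tau)^2$, and let Assumptions 1–5 hold for this run. Then $\mathbb E[\mathcal N]=\widetilde{\mathcal O}(T)$ and*
$$\mathbb E[\mathrm{Reg}]+\mathbb E[\mathrm{Viol}]=\widetilde{\mathcal O}\big(\sqrt T+T(\sqrt{\varepsilon_{\rm bias}}+\varepsilon_a)\big).$$

It remains to check that a neural critic tolerates the pauses. Let $Q(z,\zeta)$ be a network initialized at $\zeta_0$, and let $\psi(z)=\nabla_\zeta Q(z,\zeta_0)$. Its linearization is $Q_{\rm lin}(z,\zeta)=Q(z,\zeta_0)+\psi(z)^\top(\zeta-\zeta_0)$. Let $\mathcal W$ be the span of the vectors $\psi(z)$.

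**Assumption 6 (Neural Critic).** On a ball $\mathcal B$ around $\zeta_0$ of radius at most $C_Q$, we have $\|\psi\|\le C_Q$, $|Q|\le C_Q$ and $|Q-Q_{\rm lin}|\le C_Q/\sqrt T$. There are $\mu_F,\mu_\phi>0$ such that, for all $\theta\in\Theta$ and $u\in\{r,c\}$:

1. $F(\theta)\succeq\mu_FI$.
2. The matrix $M_\theta=\mathbb E_\theta[\psi(z)(\psi(z)-\psi(z'))^\top]$ satisfies $v^\top M_\theta v\ge\mu_\phi\|v\|^2$ on $\mathcal W$.
3. The solution $\zeta_u^*\in\zeta_0+\mathcal W$ of $\mathbb E_\theta[\psi(z)(J_u^\theta-u(z)+Q_{\rm lin}(z,\zeta)-Q_{\rm lin}(z',\zeta))]=0$ lies in $\mathcal B$.
4. Some $\zeta\in\mathcal B$ satisfies $\mathbb E_\theta[(Q_u^\theta(z)-Q_{\rm lin}(z,\zeta))^2]\le\varepsilon_{\rm app}$.

**Remark 5.** In Naskar and Aggarwal (2026), the bounds on $\mathcal B$ form the high-probability event of Lemma 6 at width $T$. Items 1 and 4 are their Assumptions 5 and 7. Items 2 and 3 are imposed in the proof of their Lemma 4.

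**Proposition 1 (Neural Estimator).** *Under Assumptions 1–3 and 6, and for $T$ large enough, the MLMC estimator of Appendix F satisfies Assumption 5, with or without replay. Its constants are $\Lambda=\widetilde{\mathcal O}(1)$ and $\varepsilon_a=\widetilde{\mathcal O}(\sqrt{\varepsilon_{\rm app}})$. It does not use $\tau$, and $\mathbb P(n_k\ge H)\ge1/H$ for $2\le H\le T$.*

**Remark 6 (Neural Actor-Critic).** Theorem 2 and Proposition 1 give worst-window regret and violation
$$\widetilde{\mathcal O}\big(\sqrt T+T\sqrt{\varepsilon_{\rm bias}}+T\sqrt{\varepsilon_{\rm app}}\big)$$
with neural critics and unknown mixing time. The estimator keeps the outer MLMC layer and replaces the inner layer by mini-batches. The proof does not rely on the convergence theorems of Naskar and Aggarwal (2026).

## 5 Proof Sketch

For Theorem 1, an almost conserved energy keeps the iterates on a cycle for $\Omega(T/\Lambda^2)$ iterations. A constant fraction of these iterates have $|x_k|=\Omega(1)$, and about one in $H$ of those is held for $H$ steps. A square-function inequality then gives the bound. The details are in Appendix B.

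The proof of Theorem 2 has four steps.

**Step 1. Iterate Bounds:** Clipping turns the usual primal-dual analysis into a high-probability statement about every prefix.

**Lemma 1.** *There are deterministic $B_0=\widetilde{\mathcal O}(\sqrt T)$ and $B=\widetilde{\mathcal O}(\sqrt T+T(\sqrt{\varepsilon_{\rm bias}}+\varepsilon_a))$, with $B\ge B_0/\delta$, and an event $\mathcal G$ of probability at least $1-T^{-10}$ on which, for all $k\le T$,*
$$\sum_{i\le k}g(\pi_{\theta_i})\le B,\qquad -X_k\le B,\qquad \lambda^*X_k\le B,\qquad |k\mu_k-X_k|\le B_0.$$

**Step 2. Length of One Repair:** An iterate with gain rate $\Delta>0$ is likely to clear the debt once its stake reaches $200\tau^2/\Delta$. Such a stake is drawn with probability about $\Delta/\tau^2$.

**Lemma 2.** *Consider a repair in iteration $k$ with direction $\sigma$, and let $P=\sum_{i\le k}(\sigma(x_i-\mu_k))_+$. Given the history at its start, the expected number of trials is at most $\min\{D,\ 800\tau^2T/P\}$.*

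**Step 3. Total Number of Trials:** Iterates that are widely spread cause many repairs, but they also make $P$ large and each repair short. The two effects cancel up to logarithms.

**Lemma 3.** *The total number $N$ of trials satisfies $N\le2T^4$ and $\mathbb E[N]=\widetilde{\mathcal O}(\sqrt T)$.*

**Step 4. Tracking and Occupation:** Let $k(t)$ be the iteration in which transition $t$ occurs, and let $i(t)\le k(t)$ be the index of the policy executed.

**Lemma 4.** *(a) The tracking error $\Gamma=\max_{n\le\mathcal N}|\sum_{t<n}(c_t-\mu_{k(t)})|$ satisfies $\mathbb E[\Gamma]\le2D+(L+4)\mathbb E[N]$.*

*(b) For any nonnegative $\mathcal F_k$-measurable variables $f_{k,i}$,*
$$\mathbb E\sum_{t<\mathcal N}f_{k(t),i(t)}\ \le\ \Lambda\,\mathbb E\sum_{k\le T}f_{k,k}+\frac{DL}{T}\,\mathbb E\Big[N\max_k\sum_{i\le k}f_{k,i}\Big].$$

Part (a) controls the realized cost in both directions. Part (b) shows that replay inflates the total Lagrangian gap by only an $\widetilde{\mathcal O}(1)$ factor. By (1), regret is that gap plus $\lambda^*$ times the cost, so the scheduler never needs to observe rewards. Appendix E completes the proof.

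## 6 Conclusion

Randomizing the critic's horizon removes its bias cheaply in expectation, but it can leave the agent with nearly linear violation on its own trajectory. Stop-loss replay restores the square-root rate on every window and keeps the long critic runs.

Our result covers one constraint and bounds the worst window in expectation. The polynomial dependence on $\tau$ is not optimized, and it also enters the expected run length and multiplies the approximation errors. Several constraints and high-probability bounds remain open.

---

# Supplementary Materials

## A Pseudocode

**Algorithm 1: Primal-Dual Natural Actor-Critic with Stop-Loss Replay**

```text
Input: θ_1, T, δ, and an estimator
D ← √T;  α ← 1/D;  λ_1 ← 0;  Z ← 0
for k = 1, ..., T:
    μ_k ← projection of (η̃_1 + ... + η̃_{k-1})/k onto [-1, 1]
    for each of the n_k transitions requested by the estimator:
        take one step with policy θ_k;  Z ← Z + c - μ_k
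        if |Z| ≥ D:
            σ ← -sign(Z);  q ← |Z|
            repeat at most D times, while q > 0:
                draw I ~ Unif{1, ..., T} and U ~ Geom(1/2)
                b ← 2^U if 2^U ≤ D, else 0;  Y ← 0
                if I ≤ k:
                    repeat at most bD times, while -b < Y < q:
                        take one step with policy θ_I;  Y ← Y + σ(c - μ_k)
                q ← q - max(Y, 0)
            Z ← 0
    obtain (w_k, η_k) and clip each to norm D, giving (w̃_k, η̃_k)
    θ_{k+1} ← θ_k + α w̃_k
    λ_{k+1} ← projection of λ_k - α η̃_k onto [0, 2/δ]
```

## B Lower Bound: Proof of Theorem 1

**The instance.** The actions are $a=\pm1$, with $c(a)=a$, $r(a)=(1-a)/2$ and $\pi_\theta(a)\propto e^{\theta a}$. Then $J_c^\theta=\tanh\theta$ and $J^*=1/2$, so $J^*-r_t=c_t/2$.

The score is $a-\tanh\theta$, and $F(\theta)=1-\tanh^2\theta$. The function $A_r^\theta+\lambda A_c^\theta$ is $\lambda-1/2$ times the score. Hence $w^*=\lambda-1/2$ and $\varepsilon_{\rm bias}=0$. Assumption 2 holds with $\bar\theta=1$ and $\delta=1/2$.

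Up to constants, the action values are $a$ and $-a/2$. The critic $Q(a,\zeta)=\zeta a$ therefore satisfies Assumption 6 on $\Theta=[-1,1]$ with $\varepsilon_{\rm app}=0$. In particular, Proposition 1 provides an estimator that meets the hypotheses of the theorem.

**Notation.** Let $y_k=\lambda_k-1/2\in[-1/2,7/2]$ and $v_k=(\theta_k,y_k)$. Let $v_k^+=v_k+\alpha(w_k,-\eta_k)$ be the next iterate before projection. Define
$$\mathcal E(\theta,y)=\ln\cosh\theta+y^2/2,\qquad \mathsf f(\theta,y)=(y,-\tanh\theta).$$
Then $\langle\nabla\mathcal E,\mathsf f\rangle=0$ and $\mathcal E(v_1)=1/8$. Call $\{|\mathcal E-1/8|<1/16\}$ the *band*. On the band, $|\theta|\le1$.

Fix a smooth $\varphi:\mathbb R\to[0,1]$ that vanishes at $1/8$, is nondecreasing on $[1/8,\infty)$, and equals $1$ outside $(1/16,3/16)$. Fix also a smooth, odd, nondecreasing $\chi$ with $\chi=1$ on $[1/4,\infty)$. We use the three test functions
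$$\Psi\in\{\varphi\circ\mathcal E,\quad \tanh(\theta)\chi(y),\quad \mathcal E\}.$$
Each has a globally bounded Hessian and a bounded gradient on the band. By Taylor's theorem and (3), there is an absolute constant $C_1\ge1$ such that, whenever $v_k$ is in the band,
$$\big|\mathbb E_k\Psi(v_k^+)-\Psi(v_k)-\alpha\langle\nabla\Psi,\mathsf f\rangle(v_k)\big|\le C_1\Lambda^2/T. \tag{5}$$

Let $k_0=\lfloor T/(2C_1\Lambda^2)\rfloor$. Let $\rho$ be the smaller of $k_0+1$ and the first $k$ with $v_k$ outside the band. Over $k<\rho$, the errors in (5) sum to at most $1/2$. The range of $H$ implies $T\ge C^2\Lambda^6$. Hence $k_0/\sqrt T$, $k_0/H$ and $H/\Lambda^4$ exceed any prescribed constant when $C$ is large.

**The iterates stay in the band.** If the projection is active, then $1/8\le\mathcal E(v_{k+1})\le\mathcal E(v_k^+)$. So projection never increases $\varphi\circ\mathcal E$. Summing (5) gives $\mathbb E\varphi(\mathcal E(v_\rho))\le1/2$. Thus $\rho=k_0+1$ with probability at least $1/2$, and $\mathbb E[\rho-1]\ge k_0/2$.

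**Many iterates are far from the threshold.** Take $\Psi=\tanh(\theta)\chi(y)$, which the projection leaves unchanged. With $x=\tanh\theta$,
$$\langle\nabla\Psi,\mathsf f\rangle=(1-x^2)\,y\chi(y)-x^2\chi'(y).$$
If $|y|\ge1/4$, this is at least $(1-x^2)/4$. If $|y|<1/4$ in the band, then $\ln\cosh\theta>1/32$, and so $x^2>1/17$. In both cases $\langle\nabla\Psi,\mathsf f\rangle\ge1/4-C_2x^2$ for an absolute constant $C_2$.

Summing (5) and using $|\Psi|\le1$, we obtain
$$C_2\,\mathbb E\sum_{k<\rho}x_k^2\ \ge\ k_0/8-3\sqrt T\ \ge\ k_0/16.$$
Set $\kappa_1=1/(48C_2)$ and $N_1=\#\{k<\rho:|x_k|\ge\kappa_1\}$. Since $\sum_{k<\rho}x_k^2\le\kappa_1k_0+N_1$, we have $\mathbb E[N_1]\ge2\kappa_1k_0$. Since also $N_1\le k_0$,
$$\mathbb P(N_1\ge\kappa_1k_0)\ge\kappa_1. \tag{6}$$

**Some of them are held for long.** Let $\Sigma_k$ be the total cost in iteration $k$, and let $\bar n=\mathbb E[n_k]$. Given $\mathcal F_k$ and $n_k$, the costs in that iteration are independent signs with mean $x_k$. Hence $\xi_k=\Sigma_k-\bar nx_k$ is a martingale difference sequence.

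Call an iteration counted by $N_1$ *long* if $n_k\ge H$ and $|\Sigma_k-n_kx_k|\le\kappa_1n_k/2$. By Chebyshev's inequality, this has conditional probability at least $1/(2H)$. Since $\bar n\le H/4$, a long iteration has $|\Sigma_k|\ge\kappa_1H/2$ and $|\xi_k|\ge\kappa_1H/4$.

Let $N_2$ be the number of long iterations. Because $1-(1-e^{-1})/(2H)\le e^{-1/(4H)}$, successive conditioning gives $\mathbb E\exp(N_1/(4H)-N_2)\le1$. By Markov's inequality and (6),
$$\mathbb P\Big(N_2>\frac{\kappa_1k_0}{8H}\Big)\ge\kappa_1-e^{-\kappa_1k_0/(8H)}\ge\frac{\kappa_1}2. \tag{7}$$
One long iteration gives a window with regret or violation at least $\kappa_1H/4$. This proves the probability statement.

On the event in (7), $\sum_{k<\rho}\xi_k^2\ge\kappa_1^3k_0H/128$. Let $\Xi=\sum_{k<\rho}\xi_k$, which has mean zero. Lemma 7(b) gives an absolute constant $\kappa_2>0$ with
$$\mathbb E[\Xi_+]=\mathbb E[\Xi_-]=\tfrac12\mathbb E|\Xi|\ge\kappa_2\sqrt{TH}/\Lambda. \tag{8}$$

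**The unweighted sum is small.** Let $p_k$ be the signed displacement of $y$ caused by the projection. The projection lowers $\mathcal E$ by at least $|p_k|/2$. Summing (5) for $\Psi=\mathcal E\ge0$ gives $\mathbb E\sum_{k<\rho}|p_k|\le2(1/8+1/2)\le2$.

Now $\alpha\sum_{k<\rho}\eta_k=y_1-y_\rho+\sum_{k<\rho}p_k$, so $\mathbb E|\sum_{k<\rho}\eta_k|\le6\sqrt T$. By (3),
$$\mathbb E\Big|\sum_{k<\rho}(\eta_k-x_k)\Big|\le k_0\Lambda/\sqrt T+\Lambda\sqrt{k_0}\le2\sqrt T.$$
Hence $\mathbb E|X_{\rho-1}|\le8\sqrt T$.

**Conclusion.** The cumulative cost after iteration $\rho-1$ is $\Xi+\bar nX_{\rho-1}$. By (8), its positive and negative parts each have mean at least
$$\kappa_2\sqrt{TH}/\Lambda-8\Lambda\sqrt T\ \ge\ \tfrac12\kappa_2\sqrt{TH}/\Lambda.$$
The negative part is a prefix violation, and half the positive part is a prefix regret.

Finally, conditional Jensen's inequality gives $\mathbb E[(\sum_{k\le T}\xi_k)_-]\ge\mathbb E[\Xi_-]$. The total cost equals $\sum_{k\le T}\xi_k+\bar nX_T$, which yields (4). ∎

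## C Iterate Bounds: Proof of Lemma 1

Clipping moves $w_k$ by at most $\|w_k\|^2/D$, and likewise for $\eta_k$. So the clipped estimates satisfy (3) with $2\Lambda^2/\sqrt T$ in place of $\Lambda/\sqrt T$.

Let $\Phi_i=\mathbb E_{s\sim d^{\pi^*}}\mathrm{KL}(\pi^*(\cdot|s)\|\pi_{\theta_i}(\cdot|s))$ and $h_i=\mathbb E_{\nu^{\pi^*}}[\nabla\ln\pi_{\theta_i}]$. Assumption 3 gives $\|h_i\|\le G_1$ and
$$\Phi_i-\Phi_{i+1}\ge\alpha\langle h_i,\tilde w_i\rangle-\tfrac12G_2\alpha^2\|\tilde w_i\|^2.$$
The performance difference identity states that $J_u^{\pi^*}-J_u^\theta=\mathbb E_{\nu^{\pi^*}}[A_u^\theta]$. With $J_c^{\pi^*}\ge0$ and Assumption 4, it gives
$$J^*-J_r^{\theta_i}-\lambda_ix_i\le\langle h_i,w_i^*\rangle+\sqrt{\varepsilon_{\rm bias}}.$$
For $\lambda\in\{0,2/\delta\}$, nonexpansiveness of the projection gives
$$2\alpha(\lambda_i-\lambda)\tilde\eta_i\le(\lambda_i-\lambda)^2-(\lambda_{i+1}-\lambda)^2+\alpha^2\tilde\eta_i^2.$$
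Write $R_k=\sum_{i\le k}(J^*-J_r^{\theta_i})$. Combining the three inequalities and summing over $i\le k$,
$$\begin{aligned}R_k-\lambda X_k\le{}&(\Phi_1+2/\delta^2)\sqrt T+T\sqrt{\varepsilon_{\rm bias}}+\sum_{i\le k}\langle h_i,w_i^*-\tilde w_i\rangle\\&+\sum_{i\le k}(\lambda_i-\lambda)(x_i-\tilde\eta_i)+\frac\alpha2\sum_{i\le k}\big(G_2\|\tilde w_i\|^2+\tilde\eta_i^2\big).\end{aligned}$$

The conditional means of the summands total $\widetilde{\mathcal O}(\sqrt T)+G_1T\varepsilon_a$. After centering, each summand is $\widetilde{\mathcal O}(\sqrt T)$ in size and has conditional variance $\widetilde{\mathcal O}(1)$. For the last sum, this uses $\alpha^2\|\tilde w_i\|^4\le\|\tilde w_i\|^2$ and its analogue for $\tilde\eta_i$. The same bounds hold for $\sum_{i\le k}(\tilde\eta_i-x_i)$, without the $\varepsilon_a$ term.

Apply Lemma 7(a) to these sums. With probability at least $1-T^{-10}$, for all $k$,
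$$R_k\le B,\qquad R_k-\tfrac2\delta X_k\le B,\qquad \Big|\sum_{i\le k}(\tilde\eta_i-x_i)\Big|\le B_0-1,$$
where $B$ and $B_0$ have the stated orders.

A convex combination of the first two bounds gives $\sum_{i\le k}g(\pi_{\theta_i})=R_k-\lambda^*X_k\le B$. By (1), $\lambda^*X_k\le R_k\le B$. Substituting $R_k\ge\lambda^*X_k$ in the second bound gives $-(2/\delta-\lambda^*)X_k\le B$, so $-X_k\le B$. The third bound gives $|k\mu_k-X_k|\le B_0$, because $|x_k|\le1$ and $X_k/k\in[-1,1]$. ∎

## D Replay Analysis: Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Suppose a trial draws $I=i\le k$ with $\Delta:=\sigma(x_i-\mu_k)>0$, and a stake $b\ge200\tau^2/\Delta$. Since $\Delta\le2$, we have $b\ge16\tau$.

By Lemma 5, the gain after $n$ steps, ignoring the stopping rule, satisfies $Y_n\ge n\Delta-8\tau+\mathsf M_n$. Here $\mathsf M$ is a martingale with increments bounded by $10\tau$.

Set $\beta=\Delta/(100\tau^2)$. By Hoeffding's lemma, $\exp(-\beta\mathsf M_n-\beta n\Delta/2)$ is a supermartingale. Its maximal inequality gives
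$$\mathbb P(\exists n:\ \mathsf M_n\le-n\Delta/2-b/2)\le e^{-\beta b/2}\le e^{-1}.$$
Outside this event, $Y_n>n\Delta/2-b$ for all $n$. Then the stake is never lost, and $Y_{bD}>100\tau^2D-D\ge q$. So the trial clears the debt with probability at least $1/2$, from any starting state.

For $y\ge2$, the stake satisfies $\mathbb P(b\ge y)\ge1/y-1/D$. Averaging over $I$, each trial clears the debt with conditional probability at least $p-1/(2D)$, where $p=P/(400\tau^2T)$.

If $p\ge1/D$, the expected number of trials is at most $2/p$. It is always at most $D$, and $D<2/p$ when $p<1/D$. ∎

**Proof of Lemma 3.** There are at most $T^4$ learner transitions, and hence at most $2T^4/D$ repairs. This gives $N\le2T^4$. Let $m_e\le D$ be the bound of Lemma 2 for repair $e$. Then $\mathbb E[N]\le\mathbb E\sum_em_e$, and the complement of $\mathcal G$ contributes at most $1$ to this expectation.

*Repairs are short when the iterates are spread out.* Define the nondecreasing, $\mathcal F_k$-measurable sequence
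$$S_k=\sum_{i\le k}|x_i-\mu_i|.$$
Let $\bar x_k=X_k/k$ and $\mathsf A_k=\sum_{i\le k}|x_i-\bar x_k|$. For $i\le k$ we have $|\bar x_i-\bar x_k|\le\mathsf A_k/i$. On $\mathcal G$ we also have $|\mu_i-\bar x_i|\le B_0/i$. The triangle inequality then gives $S_k\le L(\mathsf A_k+B_0)$.

The deviations $x_i-\bar x_k$ sum to zero. So, for either direction $\sigma$,
$$\mathsf A_k/2=\sum_{i\le k}(\sigma(x_i-\bar x_k))_+\le P+B_0.$$
Hence $S_k\le L(2P+3B_0)$. On $\mathcal G$, a repair $e$ in iteration $k_e$ therefore satisfies
$$m_e\,(S_{k_e}+D)\le W:=L(1600\tau^2T+3B_0D)+T=\widetilde{\mathcal O}(T). \tag{9}$$

The *segment* of a repair consists of the learner transitions since the previous repair, or since the start. On this segment, $|\sum(c_t-\mu_{k(t)})|\ge D$. Call the repair a *drift repair* if $\sum|x_{k(t)}-\mu_{k(t)}|\ge D/2$ on its segment. Otherwise call it a *noise repair*. In that case $|\sum(c_t-x_{k(t)})|\ge D/2$.

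*Drift repairs.* The segments are disjoint and $S$ is nondecreasing. Hence
$$\sum_{e\ \rm drift}\frac1{S_{k_e}+D}\le\frac2D\sum_{k\le T}n_k\,\frac{S_k-S_{k-1}}{S_k+D}.$$
The holding time $n_k$ is independent of $\mathcal F_k$, and $S_T\le2T$. So the right side has expectation at most $(2\Lambda/D)\ln(1+2D)$. By (9), drift repairs contribute $\widetilde{\mathcal O}(W/D)=\widetilde{\mathcal O}(\sqrt T)$.

*Noise repairs.* Let $V_k$ be the function of Lemma 5 for the cost $c$ and the policy $\pi_{\theta_k}$. Its total variation $\mathcal V=\sum_{k<T}\|V_{k+1}-V_k\|_\infty$ satisfies
$$\mathbb E[\mathcal V]\le40\tau^2G_1\alpha\sum_{k<T}\mathbb E\|\tilde w_k\|\le40\tau^2G_1\Lambda\sqrt T. \tag{10}$$
Summing (11) over a segment splits $\sum(c_t-x_{k(t)})$ into three parts:

- a sum $\mathsf M_e$ of martingale differences;
- boundary terms of total size at most $16\tau\le D/6$;
- a term bounded by the part of $\mathcal V$ accrued within the segment.

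For a noise repair, the first or third part is at least $D/6$ in absolute value. So there are at most $36\sum_e\mathsf M_e^2/D^2+6\mathcal V/D$ noise repairs.

Segment boundaries are stopping times, so orthogonality of the increments gives $\mathbb E\sum_e\mathsf M_e^2\le100\tau^2\Lambda T$. With (10), the expected number of noise repairs is $\widetilde{\mathcal O}(1)$. Each has $m_e\le D$, so they contribute $\widetilde{\mathcal O}(\sqrt T)$. ∎

## E Proofs of Lemma 4 and Theorem 2

**Proof of Lemma 4.** (a) Consider a segment together with its completed repair. Over these transitions,
$$\sigma\sum(c_t-\mu_{k(t)})=-q_{\rm end}-\sum_{\rm trials}Y_-,$$
where $q_{\rm end}$ is the final debt. Each trial has $Y_-\le b+2$.

If the debt was cleared, then $|q_{\rm end}|\le2$. Otherwise $D$ trials were made, and $0<q_{\rm end}\le2D$. In both cases the displayed sum has absolute value at most $\sum_{\rm trials}(b+4)$.

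A segment or repair still in progress contributes at most $D+2$, plus $b+2$ for each trial it has begun. Thus $\Gamma\le2D+\sum(b+4)$, where the sum is over all trials. Each stake is drawn after the decision to make the trial, so Wald's identity gives (a).

(b) The learner's transitions contribute $\mathbb E\sum_kn_kf_{k,k}\le\Lambda\,\mathbb E\sum_kf_{k,k}$. By Remark 1, a trial in iteration $k$ contributes at most $(DL/T)\sum_{i\le k}f_{k,i}$ in conditional expectation. Summing over trials gives (b). ∎

**Proof of Theorem 2.** Lemma 3 and Lemma 4(b) with $f\equiv1$ give
$$\mathbb E[\mathcal N]\le\Lambda T+DL\,\mathbb E[N]=\widetilde{\mathcal O}(T).$$
Lemmas 3 and 4(a) give $\mathbb E[\Gamma]=\widetilde{\mathcal O}(\sqrt T)$.

Next, take
$$f_{k,i}=g(\pi_{\theta_i})+(\mu_k)_-+\lambda^*(\mu_k)_+,\qquad \mathsf S=\sum_{t<\mathcal N}f_{k(t),i(t)}.$$
On $\mathcal G$, Lemma 1 gives $k(\mu_k)_-\le2B$ and $k\lambda^*(\mu_k)_+\le2B$. Hence $\sum_{i\le k}f_{k,i}\le5B$ and $\sum_kf_{k,k}\le4BL$. Off $\mathcal G$, we use $f\le4/\delta$, $N\le2T^4$ and $\mathbb P(\mathcal G^c)\le T^{-10}$. Lemma 4(b) then gives $\mathbb E[\mathsf S]=\widetilde{\mathcal O}(B)$.

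For $u\in\{r,c\}$, define
$$E_u=\max_{n\le\mathcal N}\Big|\sum_{t<n}\big(u_t-J_u^{\theta_{i(t)}}\big)\Big|.$$
The trajectory consists of at most $2N+1$ segments and trials. We sum (11) over each, apply Doob's inequality to the martingale part, and use (10), which also holds for $r$. This gives
$$\mathbb E[E_u]\le20\tau\sqrt{\mathbb E[\mathcal N]}+16\tau(2\mathbb E[N]+1)+40\tau^2G_1\Lambda\sqrt T=\widetilde{\mathcal O}(\sqrt T).$$

On any window, $\sum(-c_t)\le2\Gamma+\sum(\mu_{k(t)})_-$. Therefore
$$\mathrm{Viol}\le2\Gamma+\mathsf S.$$
For the regret, let $\pi$ be the policy executed at time $t$. By (1),
$$J^*-r_t=g(\pi)+\lambda^*c_t+(J_r^\pi-r_t)+\lambda^*(J_c^\pi-c_t).$$
On any window, $\sum c_t\le2\Gamma+\sum(\mu_{k(t)})_+$. Since $g\ge0$,
$$\mathrm{Reg}\le\mathsf S+2\lambda^*\Gamma+2E_r+2\lambda^*E_c.$$
Taking expectations completes the proof. ∎

## F Estimator Analysis: Proof of Proposition 1

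Fix an iteration and condition on $\mathcal F_k$. Write $\theta=\theta_k$ and $\lambda=\lambda_k$. Each learner transition $(s,a,s')$ is completed to a sample $(z,z')$ by an auxiliary draw $a'\sim\pi_\theta(\cdot|s')$. Define
$$w^\circ=F(\theta)^{-1}\mathbb E_\theta\big[\nabla\ln\pi_\theta\,\big(Q_{\rm lin}(z,\zeta_r^*)+\lambda Q_{\rm lin}(z,\zeta_c^*)\big)\big].$$
This vector lies in the centered ball $\mathcal B_w$ of radius $2C_QG_1(1+2/\delta)/\mu_F$.

**Vanilla estimator.** For a batch size $H\le T$, split the first $(2\ell+1)H$ samples into consecutive batches. The number $\ell$ and the stepsizes are fixed below.

1. The first batch gives the sample means $\hat\eta_r$ and $\hat\eta_c$.
2. Starting from $\zeta_0$, each of the next $\ell$ batches updates both critics by
$$\zeta_u\leftarrow\Pi_{\mathcal B}\Big(\zeta_u-\gamma_\zeta\operatorname{avg}\big[\psi(z)\big(\hat\eta_u-u(z)+Q(z,\zeta_u)-Q(z',\zeta_u)\big)\big]\Big).$$
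3. Starting from $0$, each of the last $\ell$ batches performs
$$w\leftarrow\Pi_{\mathcal B_w}\Big(w-\gamma_w\operatorname{avg}\big[\nabla\ln\pi_\theta\big(\nabla\ln\pi_\theta^\top w-Q(z,\zeta_r)-\lambda Q(z,\zeta_c)\big)\big]\Big).$$

The output is $O_H=(w,\hat\eta_c)$.

**Mean-squared error.** Both recursions have the form
$$v\leftarrow\Pi\big(v-\gamma[M(v-v^\circ)+\mathrm{err}]\big),$$
where $v^\circ$ lies in the ball. The pair $(M,v^\circ)$ is $(M_\theta,\zeta_u^*)$ for the critics and $(F(\theta),w^\circ)$ for the actor. The critic iterates remain in $\zeta_0+\mathcal W$, because the projection is radial.

Let $\mu$ be $\mu_\phi$ or $\mu_F$, respectively. Let $C_M$ be the corresponding bound on $\|M\|$, namely $2C_Q^2$ or $G_1^2$. With $\gamma=\mu/C_M^2$, the map $I-\gamma M$ contracts the relevant subspace by a factor of at most $1-\mu^2/(2C_M^2)$. Take the least integer $\ell$ with $\ell\ge2(C_M/\mu)^2\ln T$ in both cases. Minkowski's inequality then gives
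$$\|v-v^\circ\|_{L^2}\le\frac{\text{diameter of the ball}}{T}+\frac2\mu\max\|\mathrm{err}\|_{L^2}.$$

For the critics, $\mathrm{err}$ has three parts: the sampling error, the term $\mathbb E_\theta[\psi](\hat\eta_u-J_u^\theta)$, and a linearization error of at most $2C_Q^2/\sqrt T$. The first two are $\widetilde{\mathcal O}(H^{-1/2})$ in $L^2$ by Lemma 6. For the actor, $\mathrm{err}$ consists of a sampling error, a linearization error, and a term linear in $\zeta_u-\zeta_u^*$. Thus
$$\|O_H-(w^\circ,x_k)\|_{L^2}=\widetilde{\mathcal O}(H^{-1/2}).$$

**Outer MLMC layer.** Draw $U\sim\mathrm{Geom}(1/2)$ and return
$$(w_k,\eta_k)=O_1+\mathbb 1\{2^U\le T\}\,2^U\big(O_{2^U}-O_{2^{U-1}}\big).$$
All terms use prefixes of one stream of samples. The scheduler does not see $U$, so this stream can be extended to one that is independent of $U$.

Telescoping shows that the mean of the output is $\mathbb E_k[O_T]$. This is within $\widetilde{\mathcal O}(T^{-1/2})$ of $(w^\circ,x_k)$. The second moment is at most
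$$2\mathbb E_k\|O_1\|^2+2\sum_{j=1}^{\log_2T}2^j\,\mathbb E_k\|O_{2^j}-O_{2^{j-1}}\|^2=\widetilde{\mathcal O}(1).$$

The holding time is $(2\ell+1)2^U$ if $2^U\le T$, and $2\ell+1$ otherwise. Its mean is $\widetilde{\mathcal O}(1)$, and it is at most $T^3$ for large $T$. Choosing $2^j\in(H/2,H]$ shows that $\mathbb P(n_k\ge H)\ge2^{-j}\ge1/H$.

**Approximation error.** Let $e=Q_u^\theta-Q_{\rm lin}(\cdot,\zeta_u^*)$. The Bellman equation and Assumption 6(3) give $\mathbb E_\theta[\psi(z)(e(z)-e(z'))]=0$. Take $\zeta$ from Assumption 6(4). By stationarity and this orthogonality,
$$\tfrac12\mathbb E_\theta(e(z)-e(z'))^2=\mathbb E_\theta[e(z)(e(z)-e(z'))]=\mathbb E_\theta\big[(Q_u^\theta(z)-Q_{\rm lin}(z,\zeta))(e(z)-e(z'))\big].$$
Let $\mathsf P$ be the state-action kernel, and let $\nu=\nu^{\pi_\theta}$. The Cauchy–Schwarz and Jensen inequalities give $\|(I-\mathsf P)e\|_{L^2(\nu)}\le2\sqrt{\varepsilon_{\rm app}}$.

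For $t\ge1$, the operator $\mathsf P^t-\mathbb E_\nu$ has norm at most $2$ on $L^1(\nu)$ and at most $2\cdot2^{-\lfloor(t-1)/\tau\rfloor}$ on $L^\infty$. By interpolation, its $L^2(\nu)$ norms sum to $\mathcal O(\tau)$. Hence $\|e-\mathbb E_\nu e\|_{L^2(\nu)}=\mathcal O(\tau\sqrt{\varepsilon_{\rm app}})$.

Finally, $w_k^*=F(\theta)^{-1}\mathbb E_\theta[\nabla\ln\pi_\theta\,(Q_r^\theta+\lambda Q_c^\theta)]$, and the score has mean zero. Therefore
$$\|w^\circ-w_k^*\|=\mathcal O\big(\tau G_1\sqrt{\varepsilon_{\rm app}}/(\delta\mu_F)\big).\qquad∎$$

## G Technical Lemmas

The first lemma is the standard Poisson-equation decomposition.

**Lemma 5 (Poisson Decomposition).** *Fix a policy $\pi$ and a reference state $s^\circ$. Let $f$ be a vector-valued function of a sample $(s,a,s',a')$, with $\|f\|\le1$ and stationary mean $\bar f$. There is a function $V^\pi$ with $V^\pi(s^\circ)=0$ and $\|V^\pi(s)-V^\pi(s')\|\le8\tau$ such that every transition under $\pi$ satisfies*
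$$f_t-\bar f=\mathsf m_t+V^\pi(s_t)-V^\pi(s_{t+1}), \tag{11}$$
*where $\mathsf m_t$ is a martingale difference with $\|\mathsf m_t\|\le10\tau$. For $f\in\{r,c\}$, Assumption 3 implies*
$$\|V^{\pi_\theta}-V^{\pi_{\theta'}}\|_\infty\le40\tau^2G_1\|\theta-\theta'\|.$$

*Proof.* After $t$ steps, the total variation distance to stationarity is at most $2^{-\lfloor t/\tau\rfloor}$. So, for a function $h$ of the state, the series $\mathcal Z^\pi h=\sum_{t\ge0}((P^\pi)^th-\mathbb E_{d^\pi}h)$ has sup norm at most $4\tau\|h\|_\infty$.

Let $f^\pi(s)=\mathbb E[f\mid s]$ and $V^\pi=\mathcal Z^\pi f^\pi-(\mathcal Z^\pi f^\pi)(s^\circ)$. Then $(I-P^\pi)V^\pi=f^\pi-\bar f$, which gives (11).

For $\pi=\pi_\theta$ and $\pi'=\pi_{\theta'}$, set $h=f^{\pi'}-f^\pi+(P^{\pi'}-P^\pi)V^\pi$. Then $(I-P^{\pi'})(V^{\pi'}-V^\pi)-h$ is constant. Hence $V^{\pi'}-V^\pi=\mathcal Z^{\pi'}h-(\mathcal Z^{\pi'}h)(s^\circ)$. The claim follows from
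$$\|h\|_\infty\le5\tau\max_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1\le5\tau G_1\|\theta-\theta'\|.\qquad∎$$

**Lemma 6 (Paused Averages).** *Consider $H\le T$ consecutive learner samples within one iteration. Let $f$, with $\|f\|\le1$, be fixed before the first sample. Given the past, the average of $f$ over these samples is within $42\tau/\sqrt H$ of $\bar f$ in $L^2$, with or without replay.*

*Proof.* The pauses split the samples into at most $2+2H/D$ uninterrupted pieces. Summing (11) bounds the $L^2$ norm of the centered sum by $10\tau\sqrt H+16\tau(1+H/D)$. This is at most $42\tau\sqrt H$, because $H\le D^2$. ∎

**Lemma 7 (Martingale Inequalities).** *Let $(\mathsf M_k)_{k\le n}$ be a real martingale with $\mathsf M_0=0$ and increments $\xi_k$, and let $y>0$.*

*(a) (Freedman, 1975.) If $|\xi_k|\le b$ and the conditional variances sum to at most $v$, then*
$$\mathbb P\big(\max_k|\mathsf M_k|\ge y\big)\le2\exp\Big(-\frac{y^2}{2(v+by)}\Big).$$

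*(b) (Burkholder, 1973.) We have $y\,\mathbb P\big(\sum_k\xi_k^2\ge y^2\big)\le3\,\mathbb E|\mathsf M_n|$.*
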